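# STRONG CONVERGENCE OF THE MODIFIED EXTRAGRADIENT METHOD FOR LINEAR AND ODD MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Ceng and Huang alternates an extragradient step of length $\lambda_n$ with a Mann step of weight $\alpha_n$. It converges weakly to a common solution of a monotone Lipschitz variational inequality and a fixed point problem for a strict pseudo-contraction. For linear mappings, and more generally for odd ones, either step alone converges strongly. We show that their combination need not. Put $\rho_n=(1-\alpha_n)/\lambda_n$. For admissible parameters that vary smoothly and have a strictly monotone ratio $\rho_n$, convergence is strong for all linear problems if and only if it is strong for all odd problems, if and only if $\sum n^{-4}(\rho_{n+1}-\rho_n)^{-2}=\infty$. If the parameters are admissible, independent and identically distributed, with nonconstant ratio, then almost surely strong convergence fails on some linear problem in $\ell^2$. As an application, Sakai's theorem on quasi-periodic products of orthogonal projections does not extend to two firmly nonexpansive linear operators.

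2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Modified extragradient method, Strict pseudo-contraction, Odd mapping, Strong convergence, Products of operators.

## 1. INTRODUCTION

All Hilbert spaces below are real. Let $H$ be one, and let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$.

**Definition 1.1.** In the following conditions, $x$ and $y$ range over $C$.

(i) $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$.

(ii) $A$ is *$\beta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$. For $\beta=1$ it is called *firmly nonexpansive*.

(iii) $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2 .$$

Fix $k>0$ and $0\le\kappa<1$. A *problem* is a triple $(C,A,S)$ in which $A$ is monotone and $k$-Lipschitz and $S$ is a $\kappa$-strict pseudo-contraction. Its solution set $\Sigma$ consists of the fixed points $z$ of $S$ such that $\langle Az,y-z\rangle\ge0$ for all $y\in C$. Building on Korpelevich [12] and on Nadezhkina and Takahashi [15], Ceng and Huang [8] studied the scheme

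$$
\begin{cases}
x_0\in C,\\
y_n=P_C(x_n-\lambda_nAx_n),\\
t_n=P_C(x_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nt_n+(1-\alpha_n)St_n,\quad n\ge0 .
\end{cases}\tag{1}
$$

We call $\{(\lambda_n,\alpha_n)\}$ the *schedule*. It is *admissible* if it lies in a box $[a,b]\times[c,d]$ with $0<a\le b<1/k$ and $\kappa<c\le d<1$.

**Theorem 1.2.** (Ceng and Huang [8]). *If the schedule is admissible and $\Sigma\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Sigma$.*

For general nonlinear data, weak convergence is all that one expects. This goes back to Genel and Lindenstrauss [9] and Hundal [10]; recent examples are in [4, 5, 7]. The standard positive results concern linear data, as in [3], or data with a symmetry.

**Definition 1.3.** A problem is *odd* if $C=-C$ and both $A$ and $S$ are odd mappings. It is *linear* if $C=H$ and both mappings are linear.

**Theorem 1.4.** (Baillon, Bruck and Reich [2]). *Let $C=-C$ and $T=(1-\theta)I+\theta N$, where $0<\theta<1$ and $N:C\to C$ is odd and nonexpansive. Then $\{T^nx\}$ converges strongly for every $x\in C$.*

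It is therefore natural to expect that (1) converges strongly on linear problems. This is true when $S=I$ or $A=0$ (Remark 3.3). We show that it is false in general, and that the deciding quantity is the ratio

$$\rho_n=\mu_n/\lambda_n,\qquad\text{where }\mu_n=1-\alpha_n .$$

**Definition 1.5.** An admissible schedule is *regular* if $\lambda_n=\lambda(n)$ and $\rho_n=\rho(n)$ for large $n$, where $\lambda\in C^2$ and $\rho\in C^3$ are functions on a half-line such that

(i) $\rho'$ has no zeros, and $s\rho''(s)/\rho'(s)$ has a finite limit as $s\to\infty$;

(ii) $s\lambda'(s)$, $s^2\lambda''(s)$ and $s^2\rho'''(s)/\rho'(s)$ are bounded.

Our main result, Theorem 4.5, concerns regular schedules. For these, strong convergence on all linear problems and strong convergence on all odd problems are both equivalent to

$$\sum_n\frac1{n^4(\rho_{n+1}-\rho_n)^2}=\infty .\tag{2}$$

For example, let $\alpha_n$ be constant and let $\lambda_n=\lambda_\infty+n^{-\nu}(\log n)^\beta$ for large $n$, with $\nu>0$ and $0<\lambda_\infty<1/k$. Then (2) holds exactly when $\nu>1/2$, or $\nu=1/2$ and $\beta\le1/2$. So step sizes that decrease to a positive limit can destroy strong convergence on a linear problem, and the customary assumption $\sum|\lambda_{n+1}-\lambda_n|<\infty$ does not prevent this.

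We also treat irregular admissible schedules. Periodic schedules, and a dense $G_\delta$ set of schedules in each box, give strong convergence on all odd problems (Corollary 3.2). By contrast, almost every independent, identically distributed schedule with nonconstant ratio fails on some linear problem (Theorem 4.6). We do not obtain a criterion covering every admissible schedule.

The closest linear counterexamples that we know are the divergent products of orthogonal projections of Paszkiewicz [16] and of Kopecká and Müller [11]. They depend on leaving a projection unused for very long stretches. Indeed, a product of finitely many orthogonal projections converges strongly if each projection occurs in every window of some fixed length (Sakai [17]). Almost every order also gives strong convergence, whatever the projections [13]. In (1), both mappings act at every step with weights bounded below, so a different mechanism is needed. Ours uses skew-symmetric operators, which rotate a vector at first order and lose norm only at second order. It also shows that neither of these two results on projections holds for firmly nonexpansive linear operators (Theorem 5.2).

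Several ingredients are borrowed. The comparison of an orbit with its own shifts comes from the ergodic theory of odd mappings [1, 6]. The estimate for the normal vector in Lemma 2.2 follows Monteiro and Svaiter [14]. Curves of unit vectors defined by a translation-invariant kernel are used for nonlinear counterexamples by Bauschke and Tung [4]. Lemma 4.4 combines the classical ideas of a matched filter and an averaging corrector.

## 2. PRELIMINARIES

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $[s]$ for the integer part of $s$. The letter $M$ and the symbol $O(\cdot)$ denote constants and bounds that do not depend on the running indices or time variables. Recall that

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0\qquad(x\in H,\ y\in C).\tag{3}$$

Expanding Definition 1.1(iii) shows that $I-S$ is monotone.

Throughout this section the problem is odd, so that $0\in\Sigma$, and the schedule is admissible. Put

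$$r_n=\|x_n-y_n\|+\|t_n-St_n\|,\qquad v_n=\frac{x_n-t_n}{\lambda_n},\qquad w_n=t_n-St_n .$$

Then

$$x_{n+1}=x_n-\lambda_nv_n-\mu_nw_n .\tag{4}$$

**Lemma 2.1.** ([8, (7), (8) and Step 2]). *With $\gamma=\frac12\min\{1-b^2k^2,(c-\kappa)(1-d)\}$, we have*

$$\|x_{n+1}\|^2\le\|x_n\|^2-\gamma r_n^2,\qquad\|t_n-y_n\|\le r_n .\tag{5}$$

In particular $\sum_{n\ge N}r_n^2\le\|x_N\|^2/\gamma$. Also $\|x_n-t_n\|\le2r_n$ and $\|x_{n+1}-x_n\|\le3r_n$.

The next lemma says that, along an orbit, both mappings are skew-symmetric up to a summable error.

**Lemma 2.2.** *There is a summable sequence $\{h_n\}$ such that $\|v_n\|^2+\|w_n\|^2\le h_n$ and, for all $i,j$,*

$$|\langle v_i,x_j\rangle+\langle v_j,x_i\rangle|\le h_i+h_j,\qquad|\langle w_i,x_j\rangle+\langle w_j,x_i\rangle|\le h_i+h_j .$$

*Proof.* Let $u_i=v_i-Ay_i$. By (3), $\langle u_i,t_i-y\rangle\ge0$ for $y\in C$. Applying (3) to $y_i$ gives

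$$
\begin{aligned}
\lambda_i\langle u_i,t_i-y_i\rangle&=\langle x_i-\lambda_iAx_i-y_i,t_i-y_i\rangle\\
&\quad+\lambda_i\langle Ax_i-Ay_i,t_i-y_i\rangle-\|t_i-y_i\|^2\le r_i^2 .
\end{aligned}
$$

Hence $\langle u_i,y_i-y\rangle\ge-r_i^2/a$ for every $y\in C$. Since $C=-C$ and $A$ is odd and monotone,

$$\langle v_i\pm v_j,\,y_i\pm y_j\rangle\ge-(r_i^2+r_j^2)/a$$

for both choices of sign. Therefore

$$|\langle v_i,y_j\rangle+\langle v_j,y_i\rangle|\le\eta_i+\eta_j,\qquad\text{where }\eta_i=\langle v_i,y_i\rangle+r_i^2/a\ge0 .$$

Likewise, since $I-S$ is odd and monotone,

$$|\langle w_i,t_j\rangle+\langle w_j,t_i\rangle|\le\eta_i'+\eta_j',\qquad\text{where }\eta_i'=\langle w_i,t_i\rangle\ge0 .$$

By (4),

$$\|x_n\|^2-\|x_{n+1}\|^2=2\lambda_n\eta_n+2\mu_n\eta_n'+O(r_n^2),$$

so $\{\eta_n\}$ and $\{\eta_n'\}$ are summable. Replacing the points $y_i,t_i,y_j,t_j$ by $x_i,x_j$ changes the two left-hand sides by $O(r_ir_j)$. We may thus take $h_n=\eta_n+\eta_n'+Mr_n^2$. ∎

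## 3. STRONG CONVERGENCE THEOREM

We measure time by the accumulated step length. Put $\sigma_0=0$ and $\sigma_{n+1}=\sigma_n+\lambda_n$, and let $\bar\rho(s)=\rho_n$ for $\sigma_n\le s<\sigma_{n+1}$.

**Theorem 3.1.** *Let the schedule be admissible. Suppose that $\bar\rho=g+\omega'$ almost everywhere, where $\omega$ is bounded and Lipschitz, and that*

$$\liminf_{L\to\infty}\int_0^{L^2}|g(s+L)-g(s)|\,f(s+L)\,ds=0\tag{6}$$

*for every nonnegative $f\in L^2(0,\infty)$. Then, for every odd problem and every $x_0\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{t_n\}$ converge strongly to the same point of $\Sigma$.*

*Proof.* Let $z$ be the weak limit in Theorem 1.2, and let $R=\lim\|x_n\|$. It suffices to show that $R=\|z\|$. We proceed in four steps.

**Step 1.** For $\sigma_n\le s<\sigma_{n+1}$, define

$$x(s)=x_n-(s-\sigma_n)(v_n+\rho_nw_n),\qquad v(s)=v_n,\quad w(s)=w_n,\quad h(s)=h_n .$$

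By (4), $x(\cd)$ is continuous and $x'=-v-\bar\rho w\in L^2$. Moreover $x(s)\rightharpoonup z$ and $\|x(s)\|\to R$. Since $\|x(s)-x_n\|=O(h_n^{1/2})$, Lemma 2.2 gives

$$\langle w(s),x(\tau)\rangle+\langle w(\tau),x(s)\rangle=O\big(h(s)+h(\tau)\big),\tag{7}$$

and the same holds with $v$ in place of $w$. Write $\Lambda_m=\sum_{n\ge m}h_n$.

**Step 2.** Fix $L>0$ and put $J(s)=\langle x(s),w(s+L)\rangle$. We claim that

$$\Big|\int_{\sigma_m}^{\tau}\big(\omega'(s)-\omega'(s+L)\big)J(s)\,ds\Big|\le M\Lambda_m\qquad(\tau\ge\sigma_m),\tag{8}$$

with $M$ independent of $L$, $m$ and $\tau$.

Between its jumps, $J$ satisfies $J'(s)=O(h(s)+h(s+L))$. A jump can occur only at a point $s=\sigma_n-L$. By (7), its size is

$$\langle x(s),w_n-w_{n-1}\rangle=-\langle w(s),x_n-x_{n-1}\rangle+O\big(h(s)+h_n+h_{n-1}\big),$$

which is $O(h(s)+h_n+h_{n-1})$. Each interval $[\sigma_i,\sigma_{i+1})$ contains at most $1+b/a$ such points. Hence the total variation of $J$ on $[\sigma_m,\infty)$ is at most $M\Lambda_m$. Since $J(s)\to0$, the same bound holds for $|J|$ there. As $\omega$ is bounded, integration by parts gives (8).

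**Step 3.** Let $\Phi_L(s)=\langle x(s),x(s+L)\rangle$. Differentiating and using (7) for $v$ and for $w$, we obtain

$$\Phi_L'(s)=\big(\bar\rho(s)-\bar\rho(s+L)\big)J(s)+O\big(h(s)+h(s+L)\big).$$

Let $\Theta_L$ be the integral in (6) with $f(s)=\|w(s)\|$. By (8),

$$|\Phi_L(\tau)-\Phi_L(\sigma_m)|\le M\Lambda_m+\|x_0\|\,\Theta_L\qquad(\sigma_m\le\tau\le L^2).\tag{9}$$

**Step 4.** We have $\|x(\tau+L)-x(\tau)\|^2\le L\int_\tau^{\tau+L}\|x'\|^2$. Averaging over $\tau\in[L^2/2,L^2]$, we find a point $\tau_L$ in this interval with

$$\|x(\tau_L+L)-x(\tau_L)\|^2\le2\int_{L^2/2}^\infty\|x'\|^2 .$$

Thus $\Phi_L(\tau_L)\to R^2$ as $L\to\infty$. For fixed $m$, weak convergence gives $\Phi_L(\sigma_m)\to\langle x_m,z\rangle$. Let $L\to\infty$ in (9) along a sequence for which $\Theta_L\to0$. Then $|R^2-\langle x_m,z\rangle|\le M\Lambda_m$. Letting $m\to\infty$ yields $R=\|z\|$. ∎

**Corollary 3.2.** *For an admissible schedule, each of the following conditions implies the conclusion of Theorem 3.1.*

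(i) *$\mu_n-\rho_*\lambda_n=q_n+\omega_{n+1}-\omega_n$ for some constant $\rho_*$, some $\{q_n\}\in\ell^2$ and some bounded $\{\omega_n\}$.*

(ii) *There are a constant $K$ and a positive function $\ell$ on $[1,\infty)$ with*

$$\ell(s)\le K\ell(\tau)\max\{s/\tau,\tau/s\}^{1/4}\qquad(s,\tau\ge1),\tag{10}$$

*such that*

$$\sum_{i\ge n}|\rho_{i+1}-\rho_i|\le\frac{\ell(n)}{\sqrt n}\quad(n\ge1),\qquad\sum_{n\ge1}\frac1{n\,\ell(n)^2}=\infty .$$

(iii) *$\sum_{n=N}^{N^7}(\rho_n-\rho_N)^2<1$ for infinitely many $N$.*

Condition (i) includes all schedules with constant ratio and all periodic schedules. Condition (iii) defines a dense $G_\delta$ subset of $([a,b]\times[c,d])^{\mathbb N}$ in the product topology.

*Proof.* Fix $f$, and denote the integral in (6) by $\Theta_L$.

(i) Let $\omega$ be piecewise linear with $\omega(\sigma_n)=\omega_n$. Then $g-\rho_*\in L^2$, and

$$\Theta_L\le2\|g-\rho_*\|_{L^2}\|f\|_{L^2(L,\infty)}\to0 .$$

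(ii) Take $g=\bar\rho$, and let $V(s)$ be its total variation on $[s,\infty)$. Since $an\le\sigma_n\le bn$, we have $V(s)\le M\ell(s)/\sqrt s$ for $s\ge1$. Put $f_j=\|f\|_{L^2(2^j,2^{j+2})}$, so that $\{f_j\}\in\ell^2$. Let $T=2^m$ and $T\le L\le2T$.

By (10), $\int_0^TV\le M\ell(T)\sqrt T$. Hence the contribution of $[0,T]$ to $\Theta_L$, averaged over $L\in[T,2T]$, is at most

$$\frac1T\int_0^TV(s)\,ds\int_T^{3T}f(s)\,ds\le M\ell(T)f_m .$$

Now let $j\ge m$. On $[2^j,\infty)$, the function $|g(\cdot+L)-g|$ is bounded by $V(2^j)$ and has integral at most $LV(2^j)$. So the contribution of $[2^j,2^{j+1}]$ is at most

$$\sqrt L\,V(2^j)f_j\le M\ell(T)\,2^{-(j-m)/4}f_j .$$

Consequently, for some $L\in[2^m,2^{m+1}]$,

$$\Theta_L\le M\ell(2^m)\theta_m,\qquad\text{where }\theta_m=\sum_{j\ge m}2^{-(j-m)/4}f_j .$$

Young's inequality gives $\{\theta_m\}\in\ell^2$, whereas $\sum_m\ell(2^m)^{-2}=\infty$ by (10) and the hypothesis. Therefore $\liminf\ell(2^m)\theta_m=0$.

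(iii) Take $g=\bar\rho$, a large $N$ as in the hypothesis, and $L\in[N^3,2N^3]$. Then $L^2+L\le\sigma_{N^7}$, so $[\sigma_N,L^2]$ contributes at most $2\sqrt b\,\|f\|_{L^2(L,\infty)}$. The contribution of $[0,\sigma_N]$, averaged over $L$, is at most

$$M\sigma_NN^{-3}\int_{N^3}^{3N^3}f=O(N^{-1/2}).$$

Both bounds tend to zero. ∎

**Remark 3.3.** If $S=I$, the iterates do not depend on $\alpha_n$. If $A=0$, they do not depend on $\lambda_n$. In either case the unused parameter can be changed to make $\rho_n$ constant while keeping the schedule admissible. For such odd problems, every admissible schedule therefore gives strong convergence.

## 4. LINEAR COUNTEREXAMPLES AND THE EXACT CRITERION

We say that a schedule *fails linearly* if there are a linear problem in $\ell^2$ and a starting point such that

* $A$ is $(1/k)$-inverse strongly monotone and $S$ is firmly nonexpansive;
* $\Sigma=\{0\}$ and $x_n\rightharpoonup0$, but $\inf_n\|x_n\|>0$.

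We reduce the construction of such examples to a problem in continuous time, in which the operators need not be bounded.

**Definition 4.1.** Let $\{(\lambda_n,\mu_n)\}$ be a bounded sequence in $[0,\infty)^2$. An *escaping curve* for it is a locally absolutely continuous map $\psi$ from a half-line $[s_0,\infty)$ to a separable Hilbert space $H$, together with $H$-valued functions $p,q\in L^2$ and $e\in L^1$, such that

(E1) $\psi'(s)+\lambda_{[s]}p(s)+\mu_{[s]}q(s)=e(s)$ almost everywhere;

(E2) $\langle p(s),\psi(\tau)\rangle+\langle p(\tau),\psi(s)\rangle=0$ for all $s,\tau$, and the same holds for $q$;

(E3) $\psi(s)\rightharpoonup0$ and $\|\psi(s)\|\to1$.

**Lemma 4.2.** *Suppose that $\{(\lambda_n,\mu_n)\}$ has an escaping curve.*

(i) *For each $\delta>0$ there are $(1/\delta)$-inverse strongly monotone linear operators $A,B$ on $H$ with the following property. Given $K>0$, let $N$ be sufficiently large. Suppose that $x_N=\psi(N)$ and that, for $n\ge N$ and some points $y_n,t_n$,*

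$$x_{n+1}=x_n-\lambda_nAy_n-\mu_nBt_n,\qquad\|x_n\|\le\|x_N\|,\qquad\sum_{n\ge N}\varepsilon_n^2\le K\|x_N\|^2,$$

*where $\varepsilon_n=\|\lambda_nAy_n\|+\|\mu_nBt_n\|+\|x_n-y_n\|+\|x_n-t_n\|$. Then $\{x_n\}$ does not converge strongly.*

(ii) *If $\{(\lambda_n,1-\mu_n)\}$ is an admissible schedule, then it fails linearly.*

*Proof.* (i) By (E2), the families $\{\psi(s)-p(s)/\delta\}$ and $\{\psi(s)+p(s)/\delta\}$ have the same inner products. Hence

$$Z\big(\psi(s)-p(s)/\delta\big)=\psi(s)+p(s)/\delta$$

defines a linear isometry on the closed span of the first family. Extend $Z$ by zero on the orthogonal complement, and put $A=\frac\delta2(I-Z^*)$. The inequality $\|Z^*\|\le1$ says that $A$ is $(1/\delta)$-inverse strongly monotone. Moreover $A^*(\psi(s)-p(s)/\delta)=-p(s)$, that is,

$$\langle Ay,\psi(s)\rangle+\langle y,p(s)\rangle=\delta^{-1}\langle Ay,p(s)\rangle\qquad(y\in H).\tag{11}$$

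Define $B$ from $q$ in the same way.

Let $x(s)$ be piecewise linear with $x(n)=x_n$. For almost every $s\in(n,n+1)$, (E1) and (11) give

$$
\begin{aligned}
\frac d{ds}\langle x,\psi\rangle={}&-\delta^{-1}\langle\lambda_nAy_n,p\rangle-\lambda_n\langle x-y_n,p\rangle\\
&-\delta^{-1}\langle\mu_nBt_n,q\rangle-\mu_n\langle x-t_n,q\rangle+\langle x,e\rangle .
\end{aligned}
$$

The modulus of the right-hand side is at most $M\varepsilon_n(\|p\|+\|q\|)+\|x_N\|\|e\|$. By the Cauchy–Schwarz inequality, for every $n\ge N$ the number $\langle x_n,\psi(n)\rangle$ differs from $\|\psi(N)\|^2$ by at most

$$\|\psi(N)\|\Big(M\sqrt K\big(\|p\|_{L^2(N,\infty)}+\|q\|_{L^2(N,\infty)}\big)+\|e\|_{L^1(N,\infty)}\Big).$$

For large $N$ it follows that $\langle x_n,\psi(n)\rangle\ge1/2$ for all $n\ge N$. Since $\psi(n)\rightharpoonup0$, strong convergence is impossible.

(ii) Take $\delta\le\min\{k,1\}$, $C=H$ and $S=I-B$. Then $S$ is firmly nonexpansive, and (1) reads

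$$x_{n+1}=T_nx_n,\qquad T_n=(I-\mu_nB)(I-\lambda_nA+\lambda_n^2A^2).$$

Since $\|A\|,\|B\|\le\delta$, all $T_n$ are invertible when $\delta$ is small. So for any $N$ we can choose $x_0$ with $x_N=\psi(N)$. By Lemma 2.1, $\varepsilon_n\le6r_n$, and (i) applies with $K=36/\gamma$.

It remains to make the solution unique. Here $\Sigma=\ker A\cap\ker B$. The range of a monotone linear operator is orthogonal to its kernel. Thus $\Sigma^\perp$ is invariant, and the component of $x_n$ in $\Sigma$ is constant. Restrict the problem to $\Sigma^\perp$. There the iterates tend to $0$ weakly but not strongly, and their norms are nonincreasing. In particular $\Sigma^\perp$ is infinite-dimensional, hence isometric to $\ell^2$. ∎

For regular schedules, we prescribe the curve first and then solve (E2) for $p$ and $q$.

**Lemma 4.3.** *If the schedule is regular and the series in (2) converges, then $\{(\lambda_n,\mu_n)\}$ has an escaping curve.*

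*Proof.* After modifying $\lambda$ and $\rho$ on a bounded interval, we may assume that the conditions of Definition 1.5 hold on $[0,\infty)$ and that $\lambda$ lies between two positive constants. The function $\rho$ is monotone and bounded. For $n\le s\le n+1$ and large $n$, the numbers $|\rho'(s)|$ and $|\rho_{n+1}-\rho_n|$ are comparable. Hence

$$\int_1^\infty\frac{ds}{s^4\rho'(s)^2}<\infty .\tag{12}$$

**Step 1.** Let $m>0$ be a constant, to be chosen in Step 2. Give the Sobolev space $H=W^{2,2}(\mathbb R)$ the inner product

$$\langle f,g\rangle=\frac1{4m^3}\int_{\mathbb R}\big(f''g''+2m^2f'g'+m^4fg\big).$$

The function $G(\eta)=(1+m|\eta|)e^{-m|\eta|}$ has Fourier transform $4m^3(m^2+\xi^2)^{-2}$. Therefore $\langle f,G(\cdot-\eta)\rangle=f(\eta)$ for $f\in H$, and $G'\in H$. Put

$$\psi(s)=G(\cdot-\log s).$$

Then $\|\psi(s)\|=1$ and $\|\psi'(s)\|=\|G'\|/s$. Functions in $H$ vanish at infinity, so (E3) holds.

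**Step 2.** Let $\theta(s)=1/(s\lambda(s))$. For positive $\tau\ne s$ define

$$Q(\tau,s)=\frac{\theta(\tau)-\theta(s)}{\rho(\tau)-\rho(s)}\,G'\Big(\log\frac\tau s\Big),\qquad Q(s,s)=0 .\tag{13}$$

Since $G'$ is odd, $Q$ is antisymmetric. Let $q(s)$ be the function $\eta\mapsto Q(e^\eta,s)$. We claim that, for a suitable $m$,

$$q(s)\in H,\qquad\|q(s)\|\le\frac M{s^2|\rho'(s)|}.\tag{14}$$

To see this, set

$$\Delta_s(\eta)=\frac{e^\eta\rho'(se^\eta)}{\rho'(s)},\qquad g_s(\eta)=\int_0^1\Delta_s(u\eta)\,du,\qquad f_s(\eta)=\frac{e^{-\eta}}{\lambda(se^\eta)}-\frac1{\lambda(s)} .$$

Then $\rho(se^\eta)-\rho(s)=s\rho'(s)\,\eta\,g_s(\eta)$ and $\theta(se^\eta)-\theta(s)=f_s(\eta)/s$. Since $G'(\eta)=-m^2\eta e^{-m|\eta|}$, we get

$$Q(se^\eta,s)=-\frac{m^2}{s^2\rho'(s)}\cdot\frac{f_s(\eta)}{g_s(\eta)}\,e^{-m|\eta|}.$$

By regularity, $|\Delta_s'|$ and $|\Delta_s''|$ are at most $M_1\Delta_s$, where $M_1$ is independent of $s$ and $m$. As $\Delta_s(0)=1$, it follows that

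$$g_s(\eta)\ge e^{-M_1|\eta|},\qquad|g_s'|\le M_1g_s,\qquad|g_s''|\le M_1g_s .$$

Also $f_s$, $f_s'$ and $f_s''$ are $O(e^{|\eta|})$. Hence $f_s/g_s$ and its first two derivatives are $O(e^{(M_1+1)|\eta|})$, uniformly in $s$.

Choose $m=M_1+2$. Because $f_s(0)=0$, the product $(f_s/g_s)e^{-m|\eta|}$ is continuously differentiable at $0$. It is $C^2$ elsewhere, and it is $O(e^{-|\eta|})$ together with its first two derivatives. The norm of $H$ is translation invariant, so (14) follows.

The map $s\mapsto q(s)$ is weakly measurable, since point evaluations span a dense subspace of $H$. By separability, (12) and (14), $q\in L^2([1,\infty);H)$.

**Step 3.** Put $p=-\psi'/\lambda-\rho q$. Then $p\in L^2$ and $\psi'+\lambda p+\lambda\rho q=0$. The reproducing property gives

$$\langle q(s),\psi(\tau)\rangle=Q(\tau,s),\qquad\langle p(s),\psi(\tau)\rangle=\theta(s)G'\Big(\log\frac\tau s\Big)-\rho(s)Q(\tau,s).$$

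The first expression is antisymmetric. Adding the second to its transpose gives

$$\big(\theta(s)-\theta(\tau)\big)G'\Big(\log\frac\tau s\Big)+\big(\rho(\tau)-\rho(s)\big)Q(\tau,s),$$

which vanishes by (13). This proves (E2). Finally, (E1) holds with

$$e(s)=\big(\lambda_{[s]}-\lambda(s)\big)p(s)+\big(\mu_{[s]}-\lambda(s)\rho(s)\big)q(s).$$

Both scalar factors lie in $L^2$, because $\lambda'=O(1/s)$ and $\rho$ is monotone and bounded. Hence $e\in L^1$. ∎

For random schedules we use a wave packet that travels along the line and slowly widens. The random signs are stored in the operator at the places where the packet will meet them.

**Lemma 4.4.** *Let $(\lambda_n,\mu_n)$ be independent, identically distributed, bounded random vectors in $[0,\infty)^2$. Suppose that $\lambda_n+\mu_n$ is bounded below by a positive constant, and that their law is not concentrated on a line through the origin. Then almost surely the sequence has an escaping curve.*

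*Proof.* Put $\zeta_n=\lambda_n+\mu_n$. Let $\xi_n$ be the multiple of $\mu_n\mathbb E\lambda_0-\lambda_n\mathbb E\mu_0$ normalized to have variance $1$. It is bounded and has mean $0$.

Let $H=L^2(\mathbb R)$ and let $D$ be differentiation. We construct a skew-symmetric operator $V$ on $C_c^\infty(\mathbb R)$ and a curve $\psi$ in $C_c^\infty(\mathbb R)$ that satisfies (E3) and

$$D\psi,\ V\psi\in L^2,\qquad e:=\psi'+\zeta_{[s]}D\psi+\xi_{[s]}V\psi\in L^1 .\tag{15}$$

This suffices. Indeed, $\zeta_n$ and $\xi_n$ are fixed linear forms in $(\lambda_n,\mu_n)$, so $p$ and $q$ can be taken to be fixed linear combinations of $D\psi$ and $V\psi$.

**Step 1.** Write $U_\sigma f=f(\cdot-\sigma)$, $\sigma(s)=\int_0^s\zeta_{[\tau]}\,d\tau$ and $W_s=s^{3/5}$. Fix $\varphi\in C_c^\infty(-1,1)$ with $\|\varphi\|=1$, and put $\varphi_s=W_s^{-1/2}\varphi(\cdot/W_s)$. Let a dot denote $\partial/\partial s$. For $s\ge1$,

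$$\langle\varphi_s,\dot\varphi_s\rangle=0,\quad\|D\varphi_s\|\le\frac M{W_s},\quad\|\dot\varphi_s\|\le\frac Ms,\quad\|D\dot\varphi_s\|+\|\ddot\varphi_s\|\le\frac M{sW_s}.$$

For a large deterministic $n_0$, define

$$R_m^0f=\langle f,\varphi_m\rangle\dot\varphi_m-\langle f,\dot\varphi_m\rangle\varphi_m,\qquad R_m=U_{\sigma(m)}R_m^0U_{-\sigma(m)},\qquad V=-\sum_{m\ge n_0}\xi_mR_m .$$

The sum is finite on each compactly supported function, and $V$ is skew-symmetric. Note that $R_m^0\varphi_m=\dot\varphi_m$.

Let $n=[s]\ge n_0$. Since $\sigma'$ is bounded below, there is a constant $K$ such that $R_m$ annihilates every function supported within distance $5W_s$ of $\sigma(s)$, unless $|m-n|\le KW_n$. We take $n_0$ so large that the latter inequality implies $n/2\le m\le2n$. On such functions,

$$V=-(V_n^-+\xi_nR_n+V_n^+),\qquad V_n^\pm=\sum_{\substack{m\ge n_0\\0<\pm(m-n)\le KW_n}}\xi_mR_m .$$

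The operator $R_m$ depends only on variables of index less than $m$. So the terms $\xi_mR_m$ are martingale differences in the Hilbert–Schmidt class, and so are the terms $\xi_mDR_m$. Their Hilbert–Schmidt norms are $O(1/m)$ and $O(1/(mW_m))$, respectively. Consequently

$$\mathbb E\|V_n^\pm\|^2\le Mn^{-7/5},\qquad\mathbb E\|DV_n^\pm\|^2\le Mn^{-13/5}.\tag{16}$$

**Step 2.** We pass to the moving frame. Put $\widetilde V_s=U_{-\sigma(s)}VU_{\sigma(s)}$ and

$$F_n^-=U_{-\sigma(n)}V_n^-U_{\sigma(n)}\varphi_n,\qquad F_n^+=U_{-\sigma(n+1)}V_n^+U_{\sigma(n+1)}\varphi_n,$$

$$f_n=(\xi_n^2-1)\dot\varphi_n+\xi_nF_n^-+\xi_nF_n^+ .$$

Each nonzero summand of $F_n^\pm$ is supported in an interval of length at most $4W_n$ that meets $[-W_n,W_n]$. Thus $f_n$ is supported in $[-5W_n,5W_n]$.

For $X\in\{V_n^-,R_n,V_n^+\}$ and $j\in\{n,n+1\}$, we have

$$\big\|U_{-\sigma(s)}XU_{\sigma(s)}\varphi_s-U_{-\sigma(j)}XU_{\sigma(j)}\varphi_n\big\|\le M\big(\|DX\|+\|X\|/W_n\big).$$

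Together with (16) and the bound on $\ddot\varphi_s$, this gives

$$\dot\varphi_s+\xi_n\widetilde V_s\varphi_s=-f_n+e_0(s),\qquad\mathbb E\|e_0(s)\|\le Ms^{-13/10}.\tag{17}$$

**Step 3.** Let $\chi$ solve $\chi'=f_{[s]}-s^{-2/3}\chi$ with $\chi(n_0)=0$. Then

$$\chi(s)=\sum_{n_0\le n\le s}c_n(s)f_n,\qquad0\le c_n(s)\le Me^{3n^{1/3}-3s^{1/3}},$$

with deterministic coefficients. In particular $\chi(s)$ is supported in $[-5W_s,5W_s]$.

The vector $F_n^-$ depends only on variables of index less than $n$, and $F_n^+$ only on variables of index greater than $n$. Hence each of the three sequences

$$\{(\xi_n^2-1)\dot\varphi_n\},\qquad\{\xi_nF_n^-\},\qquad\{\xi_nF_n^+\}$$

is orthogonal in mean square, and remains so after applying $D$. For fixed $\beta>0$ we have $\sum_{n_0\le n\le s}e^{6n^{1/3}-6s^{1/3}}n^{-\beta}=O(s^{2/3-\beta})$. So (16) yields

$$\mathbb E\|\chi(s)\|^2\le Ms^{-11/15},\qquad\mathbb E\|D\chi(s)\|^2\le Ms^{-29/15}.\tag{18}$$

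**Step 4.** Define $\psi(s)=U_{\sigma(s)}(\varphi_s+\chi(s))$. By (17), the error in (15) is

$$e(s)=U_{\sigma(s)}\big(e_0(s)-s^{-2/3}\chi(s)+\xi_{[s]}\widetilde V_s\chi(s)\big).$$

By (16)–(18) and the Cauchy–Schwarz inequality, the expected norms of the three terms are $O(s^{-13/10})$, $O(s^{-31/30})$ and $O(s^{-16/15})$. Almost surely, therefore, all three are integrable. The same estimates show that almost surely $D\psi\in L^2$ and $\sum_n\|V_n^\pm\|^2<\infty$.

By skew-symmetry, $\langle\psi',\psi\rangle=\langle e,\psi\rangle$, so $\|\psi(s)\|$ has a finite limit. Since $\psi$ is then bounded, $V\psi\in L^2$. Integrability of $s^{-2/3}\|\chi(s)\|$ forces $\liminf\|\chi(s)\|=0$, so the limit of $\|\psi(s)\|$ is $1$. Finally, the support of $\psi(s)$ moves to $+\infty$, so $\psi(s)\rightharpoonup0$. ∎

We can now prove the two main theorems.

**Theorem 4.5.** *For a regular schedule, the following are equivalent.*

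(i) *The scheme (1) converges strongly for every odd problem in every Hilbert space, from every starting point.*

(ii) *It converges strongly for every linear problem in $\ell^2$, from every starting point.*

(iii) *$\sum_n n^{-4}(\rho_{n+1}-\rho_n)^{-2}=\infty$, the sum being taken over all sufficiently large $n$.*

*If the series converges, then the schedule fails linearly.*

*Proof.* Clearly (i) implies (ii). If the series converges, Lemmas 4.3 and 4.2 show that the schedule fails linearly. Thus (ii) implies (iii).

Assume (iii), and let $-\beta=\lim s\rho''(s)/\rho'(s)$. Then $|\rho'(s)|=s^{-\beta+o(1)}$, so (iii) forces $\beta\ge3/2$. If $\beta>3/2$, Corollary 3.2(ii) applies with a constant $\ell$.

If $\beta=3/2$, extend $\rho$ as in Lemma 4.3 and put $\ell(s)=s^{3/2}|\rho'(s)|$. Then $s\ell'(s)/\ell(s)\to0$, which implies (10). For large $n$,

$$\sum_{i\ge n}|\rho_{i+1}-\rho_i|=\int_n^\infty s^{-3/2}\ell(s)\,ds\le M\ell(n)/\sqrt n .$$

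Moreover, (iii) says that $\sum1/(n\ell(n)^2)=\infty$. So Corollary 3.2(ii) applies to a constant multiple of $\ell$. ∎

**Theorem 4.6.** *Let the pairs $(\lambda_n,\alpha_n)$ be independent and identically distributed in an admissible box, and suppose that $\rho_0$ is not almost surely constant.*

(i) *Almost surely, the schedule fails linearly.*

(ii) *For each linear problem and starting point fixed in advance, (1) converges strongly almost surely.*

*Proof.* Part (i) follows from Lemmas 4.4 and 4.2.

For (ii), write $x_{n+1}=T_nx_n$ and $T=\mathbb ET_0$. By Lemma 2.1,

$$\|T_nx\|^2+\frac\gamma9\|x-T_nx\|^2\le\|x\|^2\qquad(x\in H).$$

By convexity, $T$ satisfies the same inequality. Equivalently, $I-(1+\gamma/9)(I-T)$ is nonexpansive. Theorem 1.4 shows that $\{T^jx\}$ converges strongly for each $x$. Now

$$x_n-T^{n-m}x_m=\sum_{i=m}^{n-1}T^{n-1-i}(T_i-T)x_i$$

is a sum of martingale differences. Its mean square is at most $\sum_{i\ge m}\mathbb E\|x_{i+1}-x_i\|^2$, which tends to $0$ as $m\to\infty$. Hence $\{x_n\}$ is Cauchy in mean square, and a subsequence converges strongly almost surely. Its limit must be the weak limit $z$ of Theorem 1.2. Since $\|x_n\|$ is monotone, $\|x_n\|\to\|z\|$, and so $x_n\to z$. ∎

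Thus, in a box with nonempty interior, the schedules that work for all linear problems form a residual set of uniform product measure zero.

## 5. APPLICATIONS

We first consider the scheme of Nadezhkina and Takahashi [15]. There $S$ is nonexpansive, so $\kappa=0$, and the last line of (1) is replaced by

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)St_n .\tag{19}$$

They proved weak convergence to a point of $\Sigma$ for every admissible schedule, provided $\Sigma\neq\emptyset$.

**Theorem 5.1.** *Consider (19) with $\kappa=0$ and an admissible schedule.*

(i) *If $\lambda_n$ is constant, convergence is strong for every odd problem, whatever the weights $\alpha_n$.*

(ii) *Suppose that $\alpha_n$ is constant and the schedule is regular. Then strong convergence for all odd problems and strong convergence for all linear problems in $\ell^2$ are both equivalent to*

$$\sum_n\frac1{n^4(\lambda_{n+1}-\lambda_n)^2}=\infty ,$$

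*the sum being taken over all sufficiently large $n$.*

*Proof.* Formula (4) holds with the coefficients $(\lambda_n,\mu_n)$ replaced by $((1-\alpha_n)\lambda_n,\,1-\alpha_n)$. Their ratio is $1/\lambda_n$. By [8, (7)],

$$\|St_n\|^2\le\|t_n\|^2\le\|x_n\|^2-(1-b^2k^2)\|x_n-y_n\|^2 .$$

Expanding (19), we obtain

$$\|x_{n+1}\|^2\le\|x_n\|^2-(1-d)(1-b^2k^2)\|x_n-y_n\|^2-c(1-d)\|x_n-St_n\|^2 .$$

Since $\|t_n-St_n\|\le2\|x_n-y_n\|+\|x_n-St_n\|$, this gives (5) with another constant $\gamma>0$. The points $y_n$ and $t_n$ are defined as before. In Lemma 4.2(ii), the step operators are again invertible for small $\delta$. Hence the proofs of Corollary 3.2 and Theorem 4.5 apply to the new coefficients. Finally, $|1/\lambda_{n+1}-1/\lambda_n|$ is comparable to $|\lambda_{n+1}-\lambda_n|$. ∎

Our second application shows that the theorems of [13] and [17] on products of orthogonal projections fail for firmly nonexpansive linear operators, even for two of them.

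**Theorem 5.2.** *Call a sequence $\{i_n\}\in\{1,2\}^{\mathbb N}$ bad if there are firmly nonexpansive linear operators $T_1,T_2$ on $\ell^2$ and a point $x_0$ such that $x_{n+1}=T_{i_n}x_n$ does not converge strongly.*

(i) *Almost every sequence, for the fair coin-tossing measure, is bad.*

(ii) *There is a bad sequence in which no symbol occurs three times in a row.*

*Proof.* (i) Let $(\lambda_n,\mu_n)=(1,0)$ if $i_n=1$, and $(0,1)$ otherwise. Lemma 4.4 gives an escaping curve almost surely. Take $A,B$ from Lemma 4.2(i) with $\delta=1/2$, and put $T_1=I-A$ and $T_2=I-B$. These operators on $L^2(\mathbb R)\cong\ell^2$ are invertible and firmly nonexpansive. In particular

$$\|x_{n+1}\|^2\le\|x_n\|^2-\|x_{n+1}-x_n\|^2 .\tag{20}$$

Choose $x_0$ with $x_N=\psi(N)$. Lemma 4.2(i) applies with $y_n=t_n=x_n$ and $K=1$.

(ii) Concatenate the blocks $112$ and $122$, chosen independently with equal probabilities. No symbol then occurs three times in a row. Let $(\lambda_n,\mu_n)$ be $(2,1)$ or $(1,2)$ according to the $n$-th block. By Lemma 4.4 we can fix a realization that has an escaping curve. Define $T_1,T_2$ from it as in (i).

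Let $y_n$ be the mean of the points to which $T_1$ is applied in the $n$-th block, and define $t_n$ in the same way for $T_2$. By linearity,

$$x_{3n+3}=x_{3n}-\lambda_nAy_n-\mu_nBt_n .$$

The corresponding $\varepsilon_n$ is at most a constant times the sum of the three step lengths in the block. By (20), Lemma 4.2(i) applies to $\{x_{3n}\}$ once $x_0$ is chosen with $x_{3N}=\psi(N)$. ∎
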